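\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Product-Cone Burer--Monteiro Guarantees\\ Below the Blockwise Barvinok--Pataki Scale}
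\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Burer--Monteiro factorization of semidefinite programs (SDPs) over
a product of $q$ PSD cones. Li, Liu, Ge, and Ye proved that second-order critical
points are optimal for generic costs once each block width satisfies
$k_c(k_c+1)/2>r_c$, where $r_c$ counts the independent constraints seen by
block $c$. They also gave a finite-accuracy version under cost smoothing.
Their condition pays $q$ times for a constraint shared by all blocks.
We show that, in the same smoothing model, $r_c$ can be replaced by an effective
dimension $d_c\le r_c$. At a well-conditioned solution, the total contribution
of a shared constraint to $\sum_cd_c$ is bounded independently of $q$.

Two further results need no information about the solution. If the right-hand
side of the coupling rows is also smoothed, at a level set by the influence of
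one block, then any number of these rows counts as four in the rank condition.
For unit-trace blocks with $m_0$ well-spread coupling rows, cost smoothing alone
makes every second-order critical point at width $k$ optimal, except with
probability $q(Km_0/q)^{k(k+3)/2}$, where $K$ is independent of $m_0$ and $q$.
In particular, width one suffices when $q\gg m_0^2$. An example shows that the
exponent of $q$ is exact.
\end{abstract}

\section{Introduction}

Many large semidefinite programs consist of numerous PSD blocks tied together by
affine constraints. We work with the form
\begin{equation}
\min_{X_c\succeq0}\ \sum_{c=1}^q\ip{C_c}{X_c}
\qquad\text{s.t.}\qquad
\A X:=\sum_{c=1}^q\A_c(X_c)=b,
\label{eq:sdp}
\end{equation}
where $\A_c:\Sym^{n_c}\to\R^m$ is linear. The Burer--Monteiro (BM)
method~\cite{BM} substitutes $X_c=F_cF_c^\top$ with $F_c\in\R^{n_c\times k_c}$
and applies a local solver. Its storage is set by the widths $k_c$, so one wants
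the smallest widths at which second-order critical points solve \eqref{eq:sdp}.
Write $\tau(k)=k(k+1)/2$ and $r_c=\rank\A_c$.

For one cone, the known general guarantees sit at the Barvinok--Pataki scale
$\tau(k)\approx m$~\cite{Bar,Pat}. Boumal, Voroninski, and Bandeira~\cite{BVB}
proved that $\tau(k)>m$ suffices for almost every cost. Waldspurger and
Waters~\cite{WW} relaxed this to $\tau(k)+k>m$ and showed that the latter is
sharp for Max-Cut. Finite-accuracy versions under random cost perturbations
appear in~\cite{BBJN,PJB}, and Cifuentes and Moitra~\cite{CM} obtained
inverse-polynomial tolerances when $\tau(k)\ge(1+\chi)m$ for a fixed $\chi>0$.
For special constraints or costs, smaller widths give approximation bounds or
exactness~\cite{MMMO,LMZ,Wu}.

For several cones, Cifuentes~\cite[Theorem~4]{Cif} gave a generic guarantee with
a threshold common to all blocks. Li, Liu, Ge, and Ye~\cite[Theorems~1
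and~2]{LLGY} proved generic and cost-smoothed guarantees under the blockwise
condition
\begin{equation}
\tau(k_c)>r_c
\label{eq:old}
\end{equation}
for blocks below full width, and used them to analyze their rank-adaptive solver
CARDAL. Condition~\eqref{eq:old} prepares each block to absorb every constraint
that it sees. Thus $m_0$ rows coupling all the blocks can add $qm_0$ to
$\sum_c\tau(k_c)$.

Separable optimization suggests that this count is too large. The
Shapley--Folkman lemma confines the effect of $m_0$ coupling rows to about $m_0$
blocks and so bounds the duality gap~\cite{AE,UB}; see~\cite{DX} for an
asymptotic refinement under smoothness. Certain random quadratic programs have
exact SDP relaxations~\cite{BY}. These results concern global optima, however,
and do not control the critical points at which a local solver may stop. This
leaves the following question:
\begin{center}
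\emph{Must every block pay for every shared constraint before\\
all second-order critical points become optimal?}
\end{center}

\paragraph{Contributions.}
Under smoothing the answer is no. We prove this in three forms.
\begin{itemize}
\item \emph{An effective dimension in place of $r_c$.}
Theorem~\ref{thm:main} applies to every problem \eqref{eq:sdp}, at exact or
finite accuracy, and to all rank profiles at once. It contains Theorem~1
of~\cite{LLGY} and, up to absolute constants, Theorem~2 of~\cite{LLGY}.
Proposition~\ref{prop:budget} shows that, at a well-conditioned solution, a block
is charged for coupling rows only in proportion to its leverage score.

\item \emph{A rank condition free of the number of coupling rows.}
Theorem~\ref{thm:rhs} allows arbitrary fixed constraints and smooths the
right-hand side of the remaining rows. These rows then add four to the dimension
of each block, however many they are.

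\item \emph{The exact failure exponent for unit-trace blocks.}
Theorem~\ref{thm:trace} keeps $b$ fixed and assumes neither bounded multipliers
nor smoothness of the factored feasible set. It reaches width one.
Proposition~\ref{prop:lower} gives a matching lower bound, on instances where
any almost-every-cost guarantee requires full width.
\end{itemize}

The proofs start from the tube argument of~\cite{CM}, which rests on the volume
bound of Basu and Lerario~\cite{BL}. That argument takes a net over all bounded
multipliers. Our new step is that the blocks whose slacks are already PSD confine
the multiplier to a much smaller set, and this set does not depend on the costs
of the remaining blocks. Leaving variables out to gain independence is a familiar
device; see~\cite{ZB}, and the deletion argument in~\cite{EH} for the optimal
rank of a random single-cone SDP. The effective dimension is modeled on ridge
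leverage scores~\cite{AM}, and the proof of Theorem~\ref{thm:rhs} uses Minty's
change of variables for monotone maps~\cite{Min}.

\paragraph{Organization.}
Section~\ref{sec:theory} states the landscape results. Section~\ref{sec:growth}
applies them to rank growth, and Section~\ref{sec:conclusion} discusses their
scope. Appendix~\ref{app:proofs} contains the proofs.

\section{Landscape Theory for Product Cones}
\label{sec:theory}

We first fix the notion of criticality and the smoothing model. We then give the
general theorem, followed by the two settings in which the widths can be chosen
without knowing a solution.

\subsection{Product-cone criticality and cost smoothing}

An unmarked norm is Euclidean for vectors, Frobenius for matrices, and the
direct-sum norm for tuples. The operator and Hilbert--Schmidt norms are
$\|\cdot\|_\op$ and $\|\cdot\|_\HS$. The map $\A_c$ acts on a nonsymmetric matrix
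through its symmetric part. For a factor $F=(F_c)_c$ with rank profile
$\mathbf k=(k_c)_c$, $k_c\ge1$, and a multiplier $\lambda\in\R^m$, we write
\[
X_c=F_cF_c^\top,\qquad S_c=C_c-\A_c^*\lambda .
\]
We use the approximately feasible approximately critical (AFAC) pairs
of~\cite{CM,LLGY}.

\begin{definition}[AFAC pairs and violated blocks]
Let $\epsilon_0,\epsilon_1,\epsilon_2,\gamma\ge0$. The pair $(F,\lambda)$ is
\emph{AFAC} if $\|\A X-b\|\le\epsilon_0$, $\sum_c\|S_cF_c\|^2\le\epsilon_1^2$, and
\begin{equation}
\sum_c\ip{U_c}{S_cU_c}\ge-\epsilon_2
\quad\text{for all $U$ with }\|U\|=1,\ \Bigl\|\sum_c\A_c(U_cF_c^\top)\Bigr\|\le\gamma .
\label{eq:soc}
\end{equation}
When all four tolerances vanish we call it a \emph{critical pair}. Block $c$ is
\emph{violated} if $\lambda_{\min}(S_c)<-\epsilon_2$.
\end{definition}

A second-order critical point in the sense of~\cite{LLGY}, with its canonical
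multiplier, is a critical pair. A critical pair without violated blocks satisfies
the KKT conditions of \eqref{eq:sdp}, so $X$ is optimal. An AFAC pair without
violated blocks is approximately optimal in the sense of~\cite{LLGY}:
\begin{equation}
\|\A X-b\|\le\epsilon_0,\qquad
\Bigl(\sum_c\|S_cX_c\|^2\Bigr)^{1/2}\le\epsilon_1\max_c\|F_c\|,\qquad
S_c\succeq-\epsilon_2I .
\label{eq:kkt}
\end{equation}

Throughout, as in~\cite{LLGY}, the costs are independent and $C_c$ is uniform on
the ball of radius $\sigma_c>0$ about a nominal cost $\bar C_c\in\Sym^{n_c}$. A
cost tuple is \emph{admissible} if it lies in the product of these balls.

\subsection{Effective dimension and blockwise rank conditions}
\label{subsec:main}

Before sampling, fix the tolerances, positive bounds $T,\kappa_c,R_\lambda$, and
a resolution $\eta\in(0,1]$ such that
\begin{equation}
\epsilon_1\|\A_c\|_\op\le\eta\kappa_c\gamma\qquad\text{for all }c.
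\label{eq:tol}
\end{equation}
For critical pairs \eqref{eq:tol} holds with every $\eta$. A pair is
\emph{bounded} if
\[
\|F_c\|^2\le T,\qquad\|\A_c^*\lambda\|\le\kappa_c\quad\text{for all }c,
\qquad\|\lambda\|\le R_\lambda .
\]
If $\epsilon_0=0$ we allow $R_\lambda=\infty$ and read $R_\lambda\epsilon_0$ as
zero. Put
\begin{equation}
\begin{gathered}
R=\max_c\bigl(\|\bar C_c\|_\op+\sigma_c+\kappa_c\bigr),\qquad
\Xi=3RT+2R_\lambda\epsilon_0+\sqrt{qT}\,\epsilon_1+2qT\epsilon_2,\\
\theta_c=\frac{\eta^2\kappa_c^2}{n_c^2R\,\Xi}.
\end{gathered}
\label{eq:const}
\end{equation}
For exact or inverse-polynomially small tolerances we have $\Xi\le4RT$. Then
$\theta_c$ is bounded below by single-block quantities, with no dependence on $q$
or $m$.

\begin{definition}[Reference points]
A \emph{reference point} for the cost $C$ is either $Y=0$ or a feasible $Y$ with
$\tr Y_c\le T$ for all $c$ and
\begin{equation}
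\ip CY\le\ip CX+R_\lambda\epsilon_0
\qquad\text{for all }X\succeq0\text{ with }\|\A X-b\|\le\epsilon_0 .
\label{eq:ref}
\end{equation}
\end{definition}

An optimal solution satisfies \eqref{eq:ref} if $\epsilon_0=0$, and also if it
has a KKT multiplier of norm at most $R_\lambda$.

\begin{definition}[Effective dimension]
For $Y\succeq0$, define $G(Y)\in\Sym^m$ by
\[
u^\top G(Y)u=\sum_c\|(\A_c^*u)Y_c^{1/2}\|^2 .
\]
Let $s_{c,1}\ge s_{c,2}\ge\cdots$ in $[0,\infty]$ be the increasing limits, as
$t\downarrow0$, of the eigenvalues of $\A_c^*(G(Y)+tI)^{-1}\A_c$. The
\emph{effective dimension} of block $c$ is
\[
d_c(Y)=\sum_i\min\{1,\ s_{c,i}/\theta_c\}.
\]
\end{definition}

Up to a factor of four, $G(Y)$ is the Gram matrix of the BM constraint gradients
at a factor of $Y$. Exactly $r_c$ of the $s_{c,i}$ are nonzero, so
$d_c(Y)\le r_c$, with equality at $Y=0$. A direction contributes little when the
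blocks together respond to it much more strongly than block $c$ does. Finally,
set
\begin{equation}
p_c(k,d)=4\ee\Bigl(\frac3\eta\Bigr)^{d}
\Bigl(\frac{96\,n_c^3\kappa_c\eta}{\sigma_c}\Bigr)^{\tau(k)} .
\label{eq:p}
\end{equation}

\begin{theorem}[Product-cone landscape at the effective dimension]
\label{thm:main}
Fix $\beta_1,\ldots,\beta_q\ge0$. With probability at least $1-2\sum_c\beta_c$,
the following holds for every reference point $Y$, every rank profile, and every
bounded AFAC pair at that profile: if some block is violated, then some violated
block has $p_c(k_c,d_c(Y))>\beta_c$.

In particular, suppose on this event that for some reference point $Y$ every
block satisfies
\begin{equation}
k_c>n_c\qquad\text{or}\qquad p_c(k_c,d_c(Y))\le\beta_c .
\label{eq:new}
\end{equation}
Then every bounded AFAC pair satisfies \eqref{eq:kkt}. At zero tolerances,
$k_c\ge n_c$ may replace $k_c>n_c$, and every bounded critical pair is globally
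optimal.
\end{theorem}

\begin{remark}[The earlier theorems as the case $Y=0$]
Take $Y=0$, $\kappa_c=R_\lambda\|\A_c\|_\op$, and
$\eta=\epsilon_1/(\gamma R_\lambda)$. Then \eqref{eq:p} is the failure
probability in~\cite[Theorem~2]{LLGY}, with $96n_c^3$ in place of $4n_c^3$. At
zero tolerances, \eqref{eq:old} gives $p_c(k_c,r_c)\to0$ as $\eta\to0$. A
countable union over cost balls and over the bounds $T,\kappa_c$ then
yields~\cite[Theorem~1]{LLGY}.
\end{remark}

Condition \eqref{eq:new} has a simple sufficient form. Fix $\chi>0$ and
$\beta\in(0,1)$, let $M=\max\{1,\max_c96n_c^3\kappa_c/\sigma_c\}$, and choose
$\eta\le(3M)^{-1-1/\chi}$. Then $M\eta\le1/3$ and $3/\eta\le(M\eta)^{-1-\chi}$,
so $p_c(k,d)\le4\ee(M\eta)^{\tau(k)-(1+\chi)d}$. With $\beta_c=\beta/(2q)$, the
conclusion therefore holds with probability at least $1-\beta$ for all profiles
satisfying
\begin{equation}
\tau(k_c)\ \ge\ (1+\chi)\,d_c(Y)+\frac{\log(8\ee q/\beta)}{\log(1/(M\eta))}.
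\label{eq:simple}
\end{equation}

To compare $d_c$ with $r_c$, split the rows in any way as
$\A_c=(\mathcal L_c,\B_c)$, and call the $m_0$ rows of $\B$ the \emph{coupling
rows}. Define
\[
r_c^0=\rank\mathcal L_c,\qquad Q=\sum_c\B_c\B_c^*,\qquad
\ell_c=\tr(\B_c^*Q^\dagger\B_c).
\]
The block leverage scores $\ell_c$ sum to $\rank Q\le m_0$.

\begin{proposition}[Shared budget for coupling rows]
\label{prop:budget}
Suppose that, for some $\alpha>0$, $u^\top G(Y)u\ge\alpha\,v^\top Qv$ for every
$u\in\R^m$ with coupling part $v$. Then
\[
d_c(Y)\le r_c^0+\frac{\ell_c}{\alpha\theta_c},
\qquad
\sum_cd_c(Y)\le\sum_cr_c^0+\frac{m_0}{\alpha\min_c\theta_c}.
\]
\end{proposition}

The hypothesis holds for some $\alpha>0$ whenever the constraint gradients at $Y$
are independent. For the problems of Section~\ref{subsec:trace} we prove it with
$\alpha$ independent of $q$ and $m_0$; see \eqref{eq:gram}. By comparison,
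$\sum_cr_c$ can equal $\sum_cr_c^0+qm_0$.

\subsection{Smoothed coupling rows}

The effective dimension depends on a solution. When the coupling targets are also
perturbed, it can be replaced by a number read directly from the constraints. The
rows $\mathcal L$ remain arbitrary and may themselves link several blocks.

\begin{theorem}[Landscape with smoothed coupling rows]
\label{thm:rhs}
Keep the setting of Section~\ref{subsec:main} and let $n=\max_cn_c$. Suppose that
independent $N(0,\varsigma^2)$ variables, independent of the costs, are added to
the coupling entries of $b$, where
\begin{equation}
\varsigma\ \ge\ \frac{4n^4\,\Xi}{\eta^2}\,\max_c\frac{\|\B_c\|_\HS}{\kappa_c}.
\label{eq:noise}
\end{equation}
Then Theorem~\ref{thm:main} and its consequence \eqref{eq:simple} hold with
$r_c^0+4$ in place of $d_c(Y)$.
\end{theorem}

The noise level is proportional to the influence of a single block. For example,
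if each coupling row is an average $q^{-1}\sum_c\ip{B_{c,i}}{X_c}$ with
$\|B_{c,i}\|\le1$, then $\|\B_c\|_\HS\le\sqrt{m_0}/q$. With the single-block
bounds held fixed, the required noise tends to zero as $q/\sqrt{m_0}$ grows.

\subsection{Unit-trace blocks and the exact failure exponent}
\label{subsec:trace}

We now keep $b$ fixed and consider blocks of a common order $n\ge2$ under the
constraints
\begin{equation}
\tr X_c=1\quad(1\le c\le q),\qquad\sum_c\B_c(X_c)=b\in\R^{m_0},\qquad m_0\ge1 .
\label{eq:trace}
\end{equation}
After subtracting multiples of the trace rows we may assume $\B_c(I)=0$, so that
each $\B_c^*u$ is traceless. We normalize $\|\bar C_c\|\le1$ and
$\sigma_c=\sigma\le1$.

\begin{assumption}[Spread coupling]
\label{ass:spread}
There is $\nu\in(0,1]$ such that:
\begin{enumerate}
\item[(U1)] $q^{-1}\sum_c\|\B_c^*u\|^2\le\|u\|^2$ and
$q^{-1}\sum_c\|\B_c^*u\|\ge\nu\|u\|$ for all $u\in\R^{m_0}$;
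\item[(U2)] $\|\B_c\|_\HS^2\le m_0/\nu$ for all $c$;
\item[(U3)] some feasible $X^\circ$ has $X_c^\circ\succeq\nu I$ for all $c$.
\end{enumerate}
\end{assumption}

The first half of (U1) is a normalization, and the second says that every
combination of coupling rows involves a fixed fraction of the blocks. Condition
(U2) prevents one block from dominating, and (U3) is a Slater margin. Both (U1)
and (U2) hold, for instance, when every $\B_c^*$ is an isometry.

\begin{theorem}[Landscape for unit-trace blocks]
\label{thm:trace}
Under Assumption~\ref{ass:spread} there is a constant $K$, bounded by a fixed
polynomial in $n$, $1/\sigma$, and $1/\nu$, with the following property. For each
$1\le k<n$, with probability at least
\begin{equation}
1-q\Bigl(\frac{Km_0}{q}\Bigr)^{k(k+3)/2},
\label{eq:rate}
\end{equation}
all blocks of all optimal solutions have rank at most $k$, and every critical
pair at every profile with $\min_ck_c\ge k$ is globally optimal.
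\end{theorem}

Width one thus fails with probability at most $K^2m_0^2/q$. If $q\ge2Km_0$, any
width $k\ge2\sqrt{\log_2q}$ fails with probability at most $1/q$. In this class
\eqref{eq:old} can require a width of order $\min\{n,\sqrt{m_0}\}$.

\begin{proposition}[Sharpness of the exponent]
\label{prop:lower}
Let $k\ge1$, $n=k+1$, $m_0=k(k+3)/2$, $\bar C_c=0$, and $\sigma=1$. There is
$a_k>0$ such that, for all large $q$, some instance of \eqref{eq:trace} satisfies
Assumption~\ref{ass:spread} with $\nu=1/(2n)$ and, with probability at least
$a_kq^{1-k(k+3)/2}$, has a critical pair of width $k$ that is not optimal for
\eqref{eq:sdp}.
\end{proposition}

On these instances width $n-1$ fails for a set of costs of positive measure, so
no almost-every-cost theorem can certify it. Theorem~\ref{thm:trace} nevertheless
shows that width one succeeds with probability $1-O(1/q)$.

\section{Capped Rank Growth and Finite Outputs}
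\label{sec:growth}

The results above apply to augmented-Lagrangian solvers such as CARDAL. Let
\[
\Phi_{\rho,y}(F)=\ip CX-\ip y{\A X-b}+\tfrac\rho2\|\A X-b\|^2 .
\]
By~\cite[Proposition~3]{LLGY}, the pair $(F,\,y-\rho(\A X-b))$ is AFAC whenever
\[
\|\A X-b\|\le\epsilon_0,\quad
\|\nabla\Phi_{\rho,y}(F)\|\le2\epsilon_1,\quad
\nabla^2\Phi_{\rho,y}(F)\succeq-\zeta I,\quad
\zeta/2+2\rho\gamma^2\le\epsilon_2 .
\]

A \emph{capped staircase} with caps $\hat k_c$ starts from widths
$k_c\le\hat k_c$. At each stage it obtains a bounded AFAC pair and adds one
column to every violated block that is below its cap. It stops when there is no
such block.

\begin{corollary}[Optimality of the capped staircase]
On the event of Theorem~\ref{thm:main}, suppose that the caps satisfy
\eqref{eq:new} for some reference point. Then a capped staircase stops after at
most $\sum_c\hat k_c$ stages, and its output satisfies \eqref{eq:kkt}. The same
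holds on the event of Theorem~\ref{thm:rhs}, with $r_c^0+4$ in place of $d_c(Y)$.
\end{corollary}

\begin{proof}
Each stage but the last increases $\sum_ck_c$. At the last stage every violated
block is at its cap. It also has $k_c\le n_c$ by Lemma~\ref{lem:violated}, so
$p_c\le\beta_c$ by \eqref{eq:new}. The first assertion of the theorem then shows
that no block is violated.
\end{proof}

The events cover all profiles, so the profiles visited may depend on the sampled
costs.

\section{Conclusion}
\label{sec:conclusion}

Under cost smoothing, the width needed by a block is controlled by its influence
on the constraints relative to the other blocks. This replaces the blockwise
Barvinok--Pataki count by an effective dimension that is never larger. When many
blocks share the coupling rows evenly, the number of those rows drops out of the
rank condition. For unit-trace blocks and a fixed number of coupling rows, the
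failure probability at width $k$ is $O(q^{1-k(k+3)/2})$, and this order is
attained.

\paragraph{Limitations.}
The gain requires many blocks to share the same rows. There is none for a single
cone, and the polynomial factors in the block order are large and not optimized.
Theorems~\ref{thm:main} and~\ref{thm:rhs} concern bounded pairs, as do the
smoothed results of~\cite{CM,LLGY}. All optimality statements refer to the
sampled data, and we do not bound the work needed to compute an AFAC pair.

\begin{thebibliography}{99}
\footnotesize
\bibitem{AM} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
\bibitem{AE} J.-P. Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.} 1, 1976.
\bibitem{Bar} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 1995.
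\bibitem{BL} S.~Basu and A.~Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.
\bibitem{BBJN} S.~Bhojanapalli, N.~Boumal, P.~Jain, and P.~Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. arXiv:1803.00186.
\bibitem{BVB} N.~Boumal, V.~Voroninski, and A.~S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.} 73, 2020.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem{BY} S.~Burer and Y.~Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. arXiv:1802.02688.
\bibitem{Cif} D.~Cifuentes. On the Burer--Monteiro method for general semidefinite programs. arXiv:1904.07147.
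\bibitem{CM} D.~Cifuentes and A.~Moitra. Polynomial time guarantees for the Burer--Monteiro method. NeurIPS, 2022.
\bibitem{DX} S.~S. Dey and J.~Xu. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley--Folkman perspective. arXiv:2601.19003.
\bibitem{EH} H.~Esfandiari and M.~Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.
\bibitem{LLGY} H.~Li, H.~Liu, D.~Ge, and Y.~Ye. A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs. arXiv:2607.17933.
\bibitem{LMZ} Z.~Liu, B.~Ma, and J.~Zhang. The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.
\bibitem{MMMO} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
\bibitem{Min} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
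\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{PJB} T.~Pumir, S.~Jelassi, and N.~Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. NeurIPS, 2018.
\bibitem{UB} M.~Udell and S.~Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158.
\bibitem{WW} I.~Waldspurger and A.~Waters. Rank optimality for the Burer--Monteiro factorization. arXiv:1812.03046.
\bibitem{Wu} H.~Wu. Simple cuts, simple landscape: dimension-free rank bounds for Burer--Monteiro factorizations via rank-width. arXiv:2610.40872.
\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\appendix
\section{Deferred Proofs}
\label{app:proofs}

The failure events below are countable unions of semialgebraic sets and hence
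measurable. We repeatedly use the fact that a ball of radius $a$ in $\R^d$ is
covered by at most $(1+2a/a')^d$ balls of radius $a'$.

\subsection{Tube estimates and violated blocks}

We use the following result of Basu and Lerario~\cite[Theorem~1.1]{BL}. Let
$V\subset\R^N$ be the zero set of finitely many polynomials of degree at most
$D$, with $\dim V\le N-h$, and let $x$ be uniform on a ball of radius $\sigma$.
Then
\begin{equation}
\Pr\{\dist(x,V)\le t\}\le4\ee\,(4NDt/\sigma)^h
\qquad\text{if }t>0\text{ and }(4D+1)(N-h)t\le\sigma .
\label{eq:BL}
\end{equation}
For $1\le k\le n$, the set $\V_{n,k}=\{H\in\Sym^n:\rank H\le n-k\}$ has
codimension $\tau(k)$ and is defined by minors of degree at most $n$. Hence, for
every fixed $H$ and all $t>0$,
\begin{equation}
\Pr\{\dist(C_c-H,\V_{n_c,k})\le t\}\le4\ee\,(4n_c^3t/\sigma_c)^{\tau(k)} .
\label{eq:tube}
\end{equation}
Indeed, the bound is trivial if $4n_c^3t>\sigma_c$, and otherwise \eqref{eq:BL}
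applies.

\begin{lemma}[Joint small-ball bound]
\label{lem:product}
Let $t_c\ge0$ be finitely many independent random variables with
$\Pr\{t_c\le t\}\le g_ct^{h_c}$ for all $t>0$, where the $h_c$ are positive
integers. Then, for $\rho>0$,
\[
\Pr\Bigl\{\sum_ch_ct_c^2\le\rho^2\sum_ch_c\Bigr\}\le\prod_cg_c(3\rho)^{h_c}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality the probability is at most
$\prod_c\ee^{h_c/2}\,\E\exp(-h_ct_c^2/(2\rho^2))$. Each expectation equals
\[
\int_0^\infty\ee^{-s}\Pr\{t_c\le\rho\sqrt{2s/h_c}\}\,ds
\le g_c(2\rho^2/h_c)^{h_c/2}\,\Gamma(1+h_c/2).
\]
Now use $\Gamma(1+h/2)\le\sqrt{h!}\le h^{h/2}$ and $\sqrt{2\ee}\le3$.
\end{proof}

The next lemma is the deterministic step of~\cite{CM,LLGY}.

\begin{lemma}[Violated blocks]
\label{lem:violated}
If block $c$ of an AFAC pair is violated, then $F_c$ has full column rank, so
$k_c\le n_c$, and $\dist(S_c,\V_{n_c,k_c})\le\eta\kappa_c$. For a critical pair,
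$k_c<n_c$.
\end{lemma}

\begin{proof}
Choose a unit $v$ with $v^\top S_cv<-\epsilon_2$. For a unit $z$, apply
\eqref{eq:soc} to the direction that equals $vz^\top$ in block $c$ and zero
elsewhere. This gives
$\gamma<\|\A_c(vz^\top F_c^\top)\|\le\|\A_c\|_\op\|F_cz\|$. Thus $F_c$ has full
column rank, and \eqref{eq:tol} gives
$\epsilon_1\le\eta\kappa_c\,\sigma_{\min}(F_c)$. An orthonormal basis $O$ of the
range of $F_c$ therefore has $\|S_cO\|\le\eta\kappa_c$. By Ky Fan's principle,
the $k_c$ smallest eigenvalues of $S_c^2$ sum to at most $\eta^2\kappa_c^2$,
which is the distance bound. For a critical pair, $k_c=n_c$ would force $S_c=0$.
\end{proof}

\subsection{Effective dimension and smoothed coupling rows}

Fix a nonempty set $J$ of blocks, widths $k_c\le n_c$ for $c\in J$, and
admissible costs for the blocks outside $J$. Put
\[
j=|J|,\qquad\tau_c=\tau(k_c),\qquad\Theta=\sum_{c\in J}\tau_c\ge j,\qquad
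\Z\lambda=\bigl(\sqrt{\tau_c}\,\A_c^*\lambda/\kappa_c\bigr)_{c\in J}.
\]
Let $\Lambda(b)$ be the set of multipliers of all bounded AFAC pairs whose set of
violated blocks is $J$, as the costs $C_J=(C_c)_{c\in J}$ range over \emph{all}
admissible values. This set does not depend on the sampled $C_J$, and
$\|\Z\lambda\|\le\sqrt\Theta$ on it. We write $P_L$ for the orthogonal projection
onto a subspace $L$.

\begin{lemma}[Leave-out bound]
\label{lem:leaveout}
Fix $b$ and a subspace $L\subset\prod_{c\in J}\Sym^{n_c}$. Suppose that
$P_{L^\perp}\Z\Lambda(b)$ is covered by $\mathcal N$ sets of diameter at most
$2\eta\sqrt\Theta$. Then the probability over $C_J$ that some bounded AFAC pair
has violated set $J$ and the given widths on $J$ is at most
\[
\mathcal N\,(3/\eta)^{\dim L}\prod_{c\in J}2^{-\tau_c}p_c(k_c,0).
\]
\end{lemma}

\begin{proof}
Cover the ball of radius $\sqrt\Theta$ in $L$ by balls of radius
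$\eta\sqrt\Theta$. Combined with the given cover, this divides $\Lambda(b)$ into
at most $\mathcal N(3/\eta)^{\dim L}$ classes, whose images under $\Z$ have
diameter at most $\sqrt8\,\eta\sqrt\Theta\le3\eta\sqrt\Theta$.

Fix a representative $\lambda'$ of one class and let
$t_c=\dist(C_c-\A_c^*\lambda',\V_{n_c,k_c})/\kappa_c$ for $c\in J$. These
variables are independent. If the sampled cost has a pair as in the statement
with multiplier $\lambda$ in this class, Lemma~\ref{lem:violated} gives
\[
\Bigl(\sum_{c\in J}\tau_ct_c^2\Bigr)^{1/2}
\le\eta\sqrt\Theta+\|\Z(\lambda-\lambda')\|\le4\eta\sqrt\Theta .
\]
By \eqref{eq:tube} and Lemma~\ref{lem:product}, this has probability at most
\[
\prod_{c\in J}4\ee\,(48n_c^3\kappa_c\eta/\sigma_c)^{\tau_c}
=\prod_{c\in J}2^{-\tau_c}p_c(k_c,0).
\]
Sum over the classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E$ be the set of admissible $C_J$ for which there exist both a
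bounded AFAC pair with violated set $J$ and the given widths, and a reference
point $Y$ with $p_c(k_c,d_c(Y))\le\beta_c$ for all $c\in J$. We claim that
\begin{equation}
\Pr(\mathcal E)\le\prod_{c\in J}2^{-\tau_c}\beta_c .
\label{eq:slice}
\end{equation}
We may assume $\mathcal E\ne\varnothing$. Fix one element of $\mathcal E$, let
$C^0$ be the full cost tuple it defines, and fix a corresponding $Y$. Neither
depends on the sampled $C_J$.

\emph{Step 1: the multipliers are close in the Gram norm.} We show that
\begin{equation}
(\lambda-\lambda')^\top G(Y)(\lambda-\lambda')\le4jR\,\Xi
\qquad\text{for all }\lambda,\lambda'\in\Lambda(b).
\label{eq:energy}
\end{equation}
This is trivial for $Y=0$. Otherwise let $(F,\lambda)$ be a pair defining an
element of $\Lambda(b)$, and put $\tilde S_c=C_c^0-\A_c^*\lambda$. Then
$\|\tilde S_c\|_\op\le R$ for all $c$, and $\tilde S_c$ is the slack of the pair
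for $c\notin J$. By \eqref{eq:ref},
\begin{align*}
\sum_c\ip{\tilde S_c}{Y_c}=\ip{C^0}Y-\lambda^\top b
&\le\sum_c\ip{\tilde S_c}{X_c}+\lambda^\top(\A X-b)+R_\lambda\epsilon_0\\
&\le jRT+\sqrt{qT}\,\epsilon_1+2R_\lambda\epsilon_0 .
\end{align*}
The negative part $\tilde S_c^-\succeq0$ satisfies
$\ip{\tilde S_c^-}{Y_c}\le RT$ for $c\in J$ and
$\ip{\tilde S_c^-}{Y_c}\le\epsilon_2T$ for $c\notin J$. Since
$\tilde S_c^2\preceq R(\tilde S_c+2\tilde S_c^-)$, the definition of $\Xi$ gives
\[
\sum_c\|\tilde S_cY_c^{1/2}\|^2\le jR\,\Xi .
\]
The same bound holds for $\lambda'$, and the triangle inequality proves
\eqref{eq:energy}.

\emph{Step 2: a subspace of small dimension.} For $t>0$ let $G_t=G(Y)+tI$ and
\[
H_c=\frac{R\,\Xi\,\tau_c}{\eta^2\kappa_c^2}\,G_t^{-1/2}\A_c\A_c^*G_t^{-1/2},
\qquad c\in J .
\]
Because $\tau_c\le n_c^2$, the $i$th eigenvalue of $H_c$ is at most
$s_{c,i}/\theta_c$. Split $H_c=H_c'+H_c''$ spectrally, with $H_c'$ carrying the
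eigenvalues above one. Then $\rank H_c'+\tr H_c''\le d_c(Y)$. The sum
$\sum_cH_c''$ has at most $\sum_c\tr H_c''$ eigenvalues above one. By Weyl's
inequality, $\sum_cH_c$ has at most $\sum_{c\in J}d_c(Y)$ such eigenvalues.

Equivalently, at most that many singular values of $\Z G_t^{-1/2}$ exceed
$\eta/\sqrt{R\,\Xi}$. The span $L_t$ of their left singular vectors satisfies
$\dist(\Z u,L_t)^2\le\eta^2u^\top G_tu/(R\,\Xi)$ for every $u$. Let $L$ be a
subsequential limit of $L_t$ as $t\downarrow0$. Then
\[
\dim L\le\sum_{c\in J}d_c(Y),\qquad
\dist(\Z u,L)^2\le\frac{\eta^2}{R\,\Xi}\,u^\top G(Y)u .
\]
By \eqref{eq:energy}, the set $P_{L^\perp}\Z\Lambda(b)$ has diameter at most
$2\eta\sqrt j$. Lemma~\ref{lem:leaveout} with $\mathcal N=1$ proves
\eqref{eq:slice}.

\emph{Step 3: summation.} Integrate \eqref{eq:slice} over the costs outside $J$,
and sum over the widths using $\sum_{k\ge1}2^{-\tau(k)}\le1$. Summing over
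$J\ne\varnothing$ bounds the failure probability by $\prod_c(1+\beta_c)-1$. This
is at most $2\sum_c\beta_c$ when $\sum_c\beta_c\le1$, and otherwise there is
nothing to prove. The remaining assertions follow from Lemma~\ref{lem:violated}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $\Pi$ extract the coupling part of a multiplier. The hypothesis gives
$\|Q^{1/2}\Pi G_t^{-1/2}\|_\op^2\le1/\alpha$. The map $\A_c^*G_t^{-1/2}$ differs
from a map of rank at most $r_c^0$ by
\[
\B_c^*\Pi G_t^{-1/2}=\B_c^*(Q^\dagger)^{1/2}\cdot Q^{1/2}\Pi G_t^{-1/2},
\]
whose squared Hilbert--Schmidt norm is at most $\ell_c/\alpha$. The Eckart--Young
theorem and the limit $t\downarrow0$ give
$\sum_{i>r_c^0}s_{c,i}\le\ell_c/\alpha$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rhs}]
Keep $J$, the widths, and the costs outside $J$ fixed as above.

\emph{Step 1: approximate monotonicity.} Let $(F,\lambda)$ and $(F',\lambda')$
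define elements of $\Lambda(b)$ and $\Lambda(b')$. For $c\notin J$,
\[
\ip{\A_c^*(\lambda-\lambda')}{X_c-X_c'}
=\ip{S_c'}{X_c}+\ip{S_c}{X_c'}-\ip{S_c}{X_c}-\ip{S_c'}{X_c'},
\]
and these terms sum to at least $-2qT\epsilon_2-2\sqrt{qT}\,\epsilon_1$. For
$c\in J$ the left side is at least $-4RT$. Replacing $\A X-\A X'$ by $b-b'$
changes the total by at most $4R_\lambda\epsilon_0$. Hence
\begin{equation}
\ip{\lambda-\lambda'}{b-b'}\ge-2j\,\Xi .
\label{eq:mono}
\end{equation}

\emph{Step 2: splitting the noise.} Let $a=\max_c\|\B_c\|_\HS/\kappa_c$. The
restriction of $\Z$ to the coupling coordinates has squared Hilbert--Schmidt norm
at most $jn^2a^2$, so at most $j$ of its singular values exceed $na$. Let $L$ be
spanned by their left singular vectors and by
$\prod_{c\in J}\operatorname{Im}\mathcal L_c^*$, and put $W=L^\perp$. Then
\[
\dim L\le\sum_{c\in J}(r_c^0+1),\qquad N:=\dim W\le jn^2 .
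\]
For $x\in W$, the vector $\Z^*x$ is supported on the coupling rows and has norm
at most $na\|x\|$. Set $s=4n^3\Xi/\eta^2$, so that $sna\le\varsigma$ by
\eqref{eq:noise}. We may therefore realize $b$ as $b_0+\Z^*x$, where
$x\sim N(0,s^2I_W)$ and $b_0$ is an independent Gaussian vector.

Condition on $b_0$ and put $\Gamma(x)=P_W\Z\Lambda(b_0+\Z^*x)$. By
\eqref{eq:mono},
\begin{equation}
\ip{z-z'}{x-x'}\ge-2j\,\Xi\qquad\text{for }z\in\Gamma(x),\ z'\in\Gamma(x').
\label{eq:mono2}
\end{equation}

\emph{Step 3: the expected covering number.} If $N=0$, one set covers
$\Gamma(x)$. Otherwise let $\varrho=\eta\sqrt\Theta/2$, let $B_\varrho$ be a ball
of radius $\varrho$ in $W$, and define
\[
\Omega_x=\{w\in W:\dist(w,\Gamma(x))<\varrho\}.
\]
A maximal $2\varrho$-separated subset shows that $\Gamma(x)$ is covered by at
most $\vol\Omega_x/\vol B_\varrho$ sets of diameter at most
$4\varrho=2\eta\sqrt\Theta$.

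Put $t=2jn^2\Xi/(\eta^2\Theta)$. For $v\in W$, consider the fiber
$\{w:w\in\Omega_{v-tw}\}$. Let $w,w'$ lie in it, and choose $z\in\Gamma(v-tw)$
and $z'\in\Gamma(v-tw')$ within $\varrho$ of them. Then \eqref{eq:mono2} gives
$\ip{z-z'}{w-w'}\le2j\,\Xi/t=4\varrho^2/n^2$, and so
\[
\|w-w'\|^2\le2\varrho\|w-w'\|+4\varrho^2/n^2 .
\]
Thus the fiber has diameter at most $2\varrho(1+n^{-2})$. By the isodiametric
inequality its volume is at most
$(1+n^{-2})^N\vol B_\varrho\le\ee^j\vol B_\varrho$.

Let $f$ be the density of $x$. Every $w\in\Omega_x$ has $\|w\|\le2\sqrt\Theta$.
The substitution $v=x+tw$ therefore yields
\[
\frac{\E\vol\Omega_x}{\vol B_\varrho}
\le\ee^j\int_W\ \sup_{\|w\|\le2\sqrt\Theta}f(v-tw)\,dv .
\]
The shifts satisfy $t\|w\|/s\le j/(n\sqrt\Theta)\le\rho$, where $\rho=\sqrt j/n$.
With $g$ standard Gaussian in $W$, the last integral is consequently at most
\[
\E\,\ee^{\rho\|g\|}\le\ee^{\rho\sqrt N+\rho^2/2}\le\ee^{3j/2},
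\]
by Gaussian concentration for the norm. The expected covering number is thus at
most $\ee^{5j/2}\le(3/\eta)^{3j}$.

Apply Lemma~\ref{lem:leaveout} for each $b$ and average. The probability of a
bounded AFAC pair with violated set $J$ and the given widths is at most
$\prod_{c\in J}2^{-\tau_c}p_c(k_c,r_c^0+4)$. Step~3 of the proof of
Theorem~\ref{thm:main} completes the argument.
\end{proof}

\subsection{Unit-trace blocks and sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let $h=\tau(k+1)-1=k(k+3)/2$. The constants $K_1,K_2,K_3\ge1$ below are
polynomially bounded in $n$, $1/\sigma$, and $1/\nu$. We may assume $q\ge Km_0$
for a sufficiently large $K$ of this type, since \eqref{eq:rate} is vacuous
otherwise. Write the slacks as $S_c=C_c-\B_c^*y-\mu_cI$, and note that
$\|C_c\|\le2$.

Put $N_0=\nu^2q/64$, so that $N_0\ge m_0$. From (U1), Markov's inequality, and
the Cauchy--Schwarz inequality, every unit vector $u$ satisfies
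\begin{equation}
\#\{c:\|\B_c^*u\|>8/\nu\}\le N_0,\qquad
\#\{c:\|\B_c^*u\|\ge\nu/2\}\ge16N_0 .
\label{eq:counts}
\end{equation}

\emph{Step 1: every critical pair has a bounded multiplier.} Let $J$ be its
violated set. For $c\in J$, let $v_c$ be a unit eigenvector for
$\lambda_{\min}(S_c)<0$. It is orthogonal to the columns of $F_c$, so
$U_c=v_cz_c^\top$, with $z_c$ any unit vector, satisfies the linearized trace
constraint. These directions span a space of dimension $|J|$ on which the form in
\eqref{eq:soc} is negative definite. Only $m_0$ linearized constraints remain,
and hence $|J|\le m_0$.

Since $F_c\ne0$, the number $\mu_c$ is an eigenvalue of $C_c-\B_c^*y$. Therefore
\begin{equation}
\|S_c\|_\op\le4+2\|\B_c^*y\| .
\label{eq:slacknorm}
\end{equation}
For $c\notin J$, taking traceless parts gives
$\ip{S_c}{X_c^\circ}\ge\nu\|S_c\|\ge\nu\|\B_c^*y\|-4$. For $c\in J$,
\eqref{eq:slacknorm} gives $\ip{S_c}{X_c^\circ}\ge(\nu-3)\|\B_c^*y\|-4$. Summing
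and using (U1),
\[
4q\ge\ip C{X^\circ-X}=\sum_c\ip{S_c}{X_c^\circ}
\ge\bigl(\nu^2q-3\sqrt{m_0q}\bigr)\|y\|-4q .
\]
Hence $\|y\|\le16/\nu^2$. By \eqref{eq:counts} and \eqref{eq:slacknorm}, all but
at most $N_0$ blocks have $\|S_c\|_\op\le R_0:=4+256/\nu^3$.

\emph{Step 2: a uniform Gram bound.} For $D,H\in\Sym^n$, define
\[
\psi(D,H)=\min_{\|x\|=1,\ s,t\in\R}\bigl(\|(D-sI)x\|+\|(H-tI)x\|\bigr).
\]
This function is $1$-Lipschitz in each argument. Fix $D_0$ with
$\|D_0\|\le128/\nu^3$ and a traceless $H$ with $\|H\|\ge\nu/2$. We claim that
\begin{equation}
\Pr\{\psi(C_c-D_0,H)\le\varepsilon\}\le K_1\varepsilon
\qquad\text{for all }\varepsilon>0 .
\label{eq:psi}
\end{equation}
Let $D=C_c-D_0$, and suppose that $(x,s,t)$ attains a minimum of at most
$\varepsilon$. Then $s=x^\top Dx$. Fix unit eigenvectors for the largest and
smallest eigenvalues of $H$. These eigenvalues differ by at least
$\nu/(2\sqrt n)$, so one of them is at distance at least $\nu/(4\sqrt n)$ from
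$t$. Its eigenvector $e$ satisfies $|e^\top x|\le4\sqrt n\,\varepsilon/\nu$.

Choose a unit $\tilde x\perp e$ with $\|x-\tilde x\|\le2|e^\top x|$, and let $w$
be the component of $(D-sI)\tilde x$ orthogonal to $\tilde x$. Then
$\|w\|\le(1+16\sqrt n\,\|D\|/\nu)\varepsilon$. The matrix
$D'=D-w\tilde x^\top-\tilde xw^\top$ has the eigenvector $\tilde x\perp e$, so
\[
\det[\,e,\ D'e,\ \ldots,\ (D')^{n-1}e\,]=0 .
\]
As a polynomial in $D'$, this determinant has degree $n(n-1)/2$. It is nonzero at
the adjacency matrix of a path written in an orthonormal basis that starts with
$e$. Thus $D$ lies within $2\|w\|$ of one of two fixed hypersurfaces, and
\eqref{eq:BL} proves \eqref{eq:psi}. (For $\varepsilon$ outside the range of
\eqref{eq:BL}, the claim is trivial once $K_1$ is large enough.)

Let $\omega=1/(12K_1)$. Fix $y$ with $\|y\|\le16/\nu^2$ and a unit $u$. By
\eqref{eq:counts}, the bound \eqref{eq:psi} applies with $D_0=\B_c^*y$ and
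$H=\B_c^*u$ to at least $15N_0$ blocks. By Hoeffding's inequality, at least
$7N_0$ of them have $\psi>3\omega$, except with probability $\ee^{-N_0}$.

Take nets of mesh $\nu\omega/8$ in the ball of $y$ and the sphere of $u$, with at
most $K_2^{m_0}$ pairs of points in total. By \eqref{eq:counts}, moving $(y,u)$
to the nets changes $\psi$ by at most $2\omega$ outside $2N_0$ blocks. Let
$\mathcal G$ be the set of admissible costs such that, for \emph{all} such
$(y,u)$, at least $5N_0$ blocks have $\psi(C_c-\B_c^*y,\B_c^*u)\ge\omega$. We
have shown that
\[
\Pr(C\notin\mathcal G)\le K_2^{m_0}\ee^{-N_0}\le\ee^{-N_0/2}.
\]

At a critical pair, the nonzero columns of $F_c$ are eigenvectors of
$C_c-\B_c^*y$, and $\|F_c\|=1$. So for a cost in $\mathcal G$, every critical
pair satisfies
\begin{equation}
\sum_{c\in\mathcal I}\|(\B_c^*u+t_cI)F_c\|^2\ge\alpha q\|u\|^2,
\qquad\alpha:=\nu^2\omega^2/64,
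\label{eq:gram}
\end{equation}
for all $u$, all real $t_c$, and all sets $\mathcal I$ omitting at most $2N_0$
blocks.

\emph{Step 3: a violated block has $k+1$ small eigenvalues.} Consider a critical
pair for a cost in $\mathcal G$, with violated set $J$. Let
$\mathcal I=\{i\notin J:\|S_i\|_\op\le R_0\}$, which omits at most $2N_0$ blocks.
Consider the map $(U_i)_{i\in\mathcal I}\mapsto\sum_i\B_i(U_iF_i^\top)$ on the
subspace where $\ip{U_i}{F_i}=0$ for all $i$. Its adjoint sends $u$ to
$((\B_i^*u+t_iI)F_i)_i$ for suitable $t_i$. By \eqref{eq:gram}, the map has a
right inverse of norm at most $(\alpha q)^{-1/2}$.

For $c\in J$, the coupling image of $U_c=v_cz_c^\top$ has squared norm at most
$m_0/\nu$ by (U2). We can therefore cancel it by a direction on $\mathcal I$ of
squared norm at most $m_0/(\nu\alpha q)$. Applying \eqref{eq:soc} to the combined
direction gives
\[
|\lambda_{\min}(S_c)|\le\frac{R_0m_0}{\nu\alpha q}
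\le\delta:=\frac{16R_0m_0}{\nu\alpha q}.
\]
If $k_c\ge k$, then $S_c$ also has at least $k$ zero eigenvalues by
Lemma~\ref{lem:violated}. With $\mathcal W=\V_{n,k+1}+\R I$, we obtain
\begin{equation}
\dist(C_c-\B_c^*y,\mathcal W)\le\delta\quad(c\in J),\qquad
S_c\succeq0\quad(c\notin J).
\label{eq:witness}
\end{equation}

Now suppose instead that an optimal solution has a block $c$ of rank above $k$.
By (U3) it has a KKT multiplier. Any factorization of it then gives a critical
pair satisfying \eqref{eq:witness} with $J=\{c\}$. Hence, on $\mathcal G$, either
failure in the theorem produces a critical pair satisfying \eqref{eq:witness} for
some $J$ with $1\le|J|\le m_0$.

\emph{Step 4: covering the multipliers.} Fix such a set $J$, let $j=|J|$, and fix
the costs outside $J$. Let $\Lambda$ consist of the vectors $y$ of all critical
pairs with $S_c\succeq0$ outside $J$, over all costs in $\mathcal G$ with these
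fixed blocks. Write $\B_J^*y=(\B_c^*y)_{c\in J}$.

Take two such pairs, put $u=y-y'$, and let
$\mathcal I=\{c\notin J:\|S_c'\|_\op\le R_0\}$. For $c\notin J$ we have
$S_c'F_c=(\B_c^*u+(\mu_c-\mu_c')I)F_c$. Using \eqref{eq:gram}, complementarity,
and feasibility,
\begin{equation}
\begin{aligned}
\frac{\alpha q}{R_0}\|u\|^2
&\le\sum_{c\in\mathcal I}\ip{S_c'}{X_c}
\le\sum_{c\notin J}\ip{S_c'-S_c}{X_c-X_c'}\\
&=-\sum_{c\in J}\ip{\B_c^*u}{X_c-X_c'}\le2\sqrt j\,\|\B_J^*u\| .
\end{aligned}
\label{eq:self}
\end{equation}

Suppose that a subset of $\B_J^*\Lambda$ has diameter at most $\rho\sqrt j$. Let
$L$ be spanned by the left singular vectors of $\B_J^*$ whose squared singular
values exceed $\alpha q\rho/(16R_0)$. By (U2), $\dim L\le j\delta/\rho$. By
\eqref{eq:self}, the $L^\perp$ components of two points in the subset have
squared distance at most
\[
\frac{\alpha q\rho}{16R_0}\cdot\frac{2R_0j\rho}{\alpha q}=\frac{j\rho^2}8 .
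\]
Cover the $L$ components by $13^{\dim L}$ balls of radius $\rho\sqrt j/6$. Since
$\frac19+\frac18<\frac14$, this divides the subset into at most
$13^{j\delta/\rho}$ pieces of diameter at most $\rho\sqrt j/2$.

The set $\Lambda$ is bounded by Step~1. We may thus apply this division with
$\rho=2^i\delta$, starting from a large $i$ and descending to $i=1$. The
exponents sum to at most $j$. Consequently $\B_J^*\Lambda$ is covered by $13^j$
sets of diameter at most $\delta\sqrt j$.

\emph{Step 5: the probability bound.} For every fixed $H$ and all $t>0$,
\begin{equation}
\Pr\{\dist(C_c-H,\mathcal W)\le t\}\le(K_3t)^h .
\label{eq:Wtube}
\end{equation}
It suffices to check this for $t\le\sigma$. If
$\dist(C_c-H-\mu I,\V_{n,k+1})\le t$, then $\mu$ is within $2\sigma$ of an
eigenvalue of $\bar C_c-H$. These values of $\mu$ have a $t$-net with at most
$3n\sigma/t$ points, and rounding $\mu$ to the net raises the distance to at most
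$2\sqrt n\,t$. By \eqref{eq:tube}, the probability is at most
$(3n\sigma/t)\cdot4\ee(8n^{7/2}t/\sigma)^{h+1}$, which proves \eqref{eq:Wtube}.

Choose a representative $y'$ in each class from Step~4. If the sampled cost lies
in $\mathcal G$ and has a critical pair satisfying \eqref{eq:witness}, then one
of the representatives satisfies
\[
\sum_{c\in J}\dist(C_c-\B_c^*y',\mathcal W)^2\le4\delta^2j .
\]
By \eqref{eq:Wtube} and Lemma~\ref{lem:product}, this has probability at most
$p^j$, where $p=13(6K_3\delta)^h$. Summing over $J$ as before, the total failure
probability is at most $2qp+\ee^{-N_0/2}$. Finally,
$\ee^{-N_0/2}\le(2h/N_0)^h$ and $h\le n^2$. The total is therefore at most
$q(Km_0/q)^h$ for a polynomially bounded $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $h=m_0=\tau(n)-1$. Let every $\B_c$ be the orthogonal projection onto the
traceless matrices, identified isometrically with $\R^h$. The coupling constraint
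then reads $\sum_cX_c=W$ for a matrix $W$ of trace $q$. Put
\[
\mathcal K=\{X\succ0:\tr X=1\},\qquad
\mathcal K'=\{X\in\mathcal K:X\succeq I/(2n)\}.
\]
Assumption~\ref{ass:spread} holds with $\nu=1/(2n)$ for every $W\in q\mathcal K'$.

Let $\Pi(H)$ be the projector onto the lowest eigenvector of $H$; all lowest
eigenvalues used below are almost surely simple. Define
\[
\Sigma_i=\sum_{c\ne i}\Pi(C_c-C_i),\qquad
\mathcal E_i(W)=\{W-\Sigma_i\in\mathcal K\}.
\]
On $\mathcal E_i(W)$, set $X_i=W-\Sigma_i$ and $X_c=\Pi(C_c-C_i)$ for $c\ne i$.
This point satisfies the KKT conditions with slacks
$S_c=C_c-C_i-\lambda_{\min}(C_c-C_i)I$. For $c\ne i$ these slacks have corank
one, so the optimum is unique by complementarity. Its block $i$ has rank $n>k$,
and its other blocks have rank one. The $q$ events $\mathcal E_i(W)$ are
therefore almost surely disjoint, and by symmetry they are equally likely.

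Orthogonal invariance gives $\E\,\Pi(C_2)=I/n$. By dominated convergence, there
is $\varepsilon>0$ depending only on $n$ such that
$\E\,\Pi(C_2-H)\succeq3I/(4n)$ whenever $\|H\|\le\varepsilon$. Conditioning on
$C_1$ and applying Chebyshev's inequality, we find for large $q$ that
\[
\Pr\{\Sigma_1\succeq qI/(2n)\}\ge a_k:=\tfrac12\Pr\{\|C_1\|\le\varepsilon\}.
\]
On this event, $\Sigma_1+\mathcal K\subset q\mathcal K'$. Fubini's theorem, with
$h$-dimensional volume, gives
\[
\int_{q\mathcal K'}\Pr(\mathcal E_1(W))\,dW\ge a_k\vol\mathcal K
\ge a_kq^{-h}\vol(q\mathcal K').
\]
Thus $\Pr(\bigcup_i\mathcal E_i(W))\ge a_kq^{1-h}$ for a set of
$W\in q\mathcal K'$ of positive measure.

By Sard's theorem, we can choose such a $W$ that is a regular value of the map
$F\mapsto\sum_cF_cF_c^\top$ from the product of the unit spheres of
$\R^{n\times k}$ to the symmetric matrices of trace $q$. For $q\ge n$, the
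Schur--Horn theorem writes $W$ as a sum of $q$ rank-one projectors. The width-$k$
feasible set is therefore nonempty and compact, and its constraint gradients are
linearly independent. A minimizer of the factored problem, with its Lagrange
multiplier, is then a critical pair. On $\bigcup_i\mathcal E_i(W)$ it is not
optimal for \eqref{eq:sdp}, because the unique optimum has a block of rank $k+1$.
\end{proof}

\end{document}
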